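\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Average-case optimal consensus on finite random regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the consensus problem, the agents of a network compute the mean of their initial vectors by exchanging messages with their neighbors. For random $k$-regular graphs, the optimal average-case error after $t$ rounds is known to be $\Theta((k-1)^{-t})$ in the limit of infinitely many vertices. This paper determines the optimal error on the $n$-vertex graph itself, for all $t\le n^{1-\epsilon}$. Let $B_t$ be the size of a ball of radius $t$ in the $k$-regular tree. With high probability, and up to a factor $\exp(o(1+t^2/n))$, the optimum is $1/B_t$ for methods with predetermined coefficients and $B_t^{-1}\exp(-\frac{k-2}{2(k-1)}\frac{t^2}{n})$ for arbitrary first-order methods. Predetermined coefficients are therefore asymptotically optimal exactly when $t=o(\sqrt n)$. We also show that, with probability bounded away from zero, the previously known optimal method loses its rate after $n^{1/3}\log n$ rounds, and we repair it.
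\end{abstract}

\section{Introduction}
Consensus, or distributed averaging, is a basic subroutine of decentralized optimization and estimation \cite{BGPS}. Every vertex of a graph holds a vector, and all vertices must approximate the mean of these vectors while communicating only along edges. The cost of a method is the number of communication rounds it needs to reach a given accuracy.

\subsection{Average-case analysis at finite size}
Average-case analysis tunes a method to the distribution of the eigenvalues of the problem \cite{PS}. Nguyen, Rogozin and Gasnikov \cite{NRG} carried this out for random $k$-regular graphs. Their main theorem gives the error $\Theta((k-1)^{-t})$ for the best \emph{oblivious} method, one whose coefficients are fixed in advance. That method coincides with the message-passing iteration studied by Berthier, Bach and Gaillard \cite{BBG}. The proof replaces the spectrum by its limit, the Kesten--McKay law, so the theorem concerns $n\to\infty$ with $t$ fixed. It does not say for how long the rate holds on a given graph, or whether other first-order methods do better. In the experiments of \cite{NRG}, conjugate gradients is clearly faster on small graphs and no faster on large ones.

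The closest results for a growing number of iterations come from numerical linear algebra. For Gaussian Wishart matrices, conjugate gradients can be analyzed through an exact bidiagonal model \cite{DeT,PT}. We know of no such model for regular graphs. The general perturbation theory of Ding and Trogdon \cite{DT} reaches degree $n^{1/4-\epsilon}$ for empirical spectral measures, and $n^{1/6-\epsilon}$ for measures weighted by an initial vector. When $t$ is proportional to $n$, Beckermann and Kuijlaars \cite{BK} explained superlinear convergence through the constrained equilibrium problem of Rakhmanov \cite{Rak}. Their asymptotics hold up to factors $e^{o(n)}$; see \cite{BH} for non-asymptotic upper bounds. To our knowledge, no earlier result gives the optimal consensus error between these ranges.

\subsection{Contributions}
Let $B_t=(k(k-1)^t-2)/(k-2)$. Our results cover all $t\le n^{1-\epsilon}$. This is nearly the whole meaningful range, since a method that knows the graph is exact after $n-1$ rounds.
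\begin{itemize}
\item \textbf{Optimal Oblivious Method.} We give an explicit method with error $B_t^{-1}\exp(o(1+t^2/n))$ on the finite graph, and a matching lower bound for every oblivious method (Theorem~\ref{th:obl}). The method of \cite{NRG} does not have this guarantee (Proposition~\ref{pr:fail}).
\item \textbf{Optimal Error of All First-Order Methods.} If the coefficients may depend on the graph, the optimum improves by the factor $\exp(-\frac{k-2}{2(k-1)}\frac{t^2}{n})$. For Gaussian initial vectors, dependence on the initial vector gives no further gain (Theorem~\ref{th:all}).
\item \textbf{Comparison with Conjugate Gradients.} Conjugate gradients beats the oblivious optimum by an unbounded factor exactly when $t/\sqrt n\to\infty$.
\end{itemize}
The random matrix inputs are due to Huang, McKenzie and Yau \cite{HMY,HY}. Other borrowed ideas are credited where they are used.

\section{Consensus Problem}
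Fix $k\ge3$ and $d\ge1$. Let $G$ be uniform among simple $k$-regular graphs on $n$ vertices, with $nk$ even, and let $A$ be its adjacency matrix. The initial vectors are stacked into $x_0\in\mathbb R^{nd}$, and $x_*$ is obtained by replacing each of them with their mean. Put $L=I-A/k$ and $\mathbf L=L\otimes I_d$. A \emph{first-order method} for minimizing $\frac12x^\top\mathbf Lx$ produces iterates
\[
x_{t+1}\in x_0+\operatorname{span}\{\mathbf Lx_0,\dots,\mathbf Lx_t\}.
\]
In general the coefficients may depend on $G$ and $x_0$. For an oblivious method they may depend on $n$, $k$ and the planned number of rounds, but not on $G$ or $x_0$.

\section{Polynomial-Based Iterative Methods}
We use the normalization
\[
q=k-1,\qquad s=q^{-1/2},\qquad H=sA,\qquad y_*=sk=s+s^{-1},
\]
so that $L=I-H/y_*$. The $t$-th iterate of a first-order method satisfies $x_t-x_*=(P(H)\otimes I_d)(x_0-x_*)$ for a real \emph{residual polynomial} $P$ with $\deg P\le t$ and $P(y_*)=1$. For a probability measure $\nu$, define
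\[
\Lambda_t(\nu)=\min\Big\{\int P^2\,d\nu:\ \deg P\le t,\ P(y_*)=1\Big\}.
\]
If $\nu$ lies to the left of $y_*$ and has more than $t$ support points, the minimizer is the $t$-th orthogonal polynomial of $(y_*-y)\,d\nu(y)$. By the three-term recurrence, one momentum method realizes all these minimizers \cite[Proposition 4.2]{BBG}, \cite{PS}.

\section{Framework for average-case analysis}
\begin{assumption}
The vector $x_0$ is independent of $G$, and $\E(x_0-x_*)(x_0-x_*)^\top$ is a positive multiple of $(I-\frac1n\mathbf 1\mathbf 1^\top)\otimes I_d$.
\end{assumption}
This is the isotropy assumption of \cite{NRG}, restricted to the subspace that contains $x_0-x_*$. Let $y_1\ge\dots\ge y_{n-1}$ be the eigenvalues of $H$ on $\mathbf 1^\perp$, with orthonormal eigenvectors $u_i$. If $P$ does not depend on $x_0$, the relative expected error on $G$ is
\[
\cE_t=\frac{\E[\|x_t-x_*\|^2\mid G]}{\E\|x_0-x_*\|^2}=\int P^2\,d\nu_G,\qquad \nu_G=\frac1{n-1}\sum_i\delta_{y_i}.
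\]
For an arbitrary first-order method,
\[
\frac{\|x_t-x_*\|^2}{\|x_0-x_*\|^2}=\int P^2\,d\nu_{G,x_0},\qquad
\nu_{G,x_0}=\sum_i\frac{\|(u_i^\top\otimes I_d)x_0\|^2}{\|x_0-x_*\|^2}\,\delta_{y_i}.
\]
Thus $\Lambda_t(\nu_G)$ is the optimum for methods that know $G$, and $\Lambda_t(\nu_{G,x_0})$ is the optimum over all first-order methods.

Our statements hold with high probability over $G$, because some rare graphs must be excluded. By the enumeration formula of \cite{BC}, $G$ has a complete graph on $k+1$ vertices as a component with probability at least $n^{-C}$. The unconditional mean of $\cE_t$ therefore never falls below $n^{-C-1}$.

\section{Optimal methods for finite regular graphs}
\subsection{Spectrum of regular graph}
In our normalization the Kesten--McKay law is
\[
d\mu(y)=\frac{kq\sqrt{4-y^2}}{2\pi(k^2-qy^2)}\,dy,\qquad |y|\le2 .
\]
Let $m_{\rm sc}(z)=(-z+\sqrt{z^2-4})/2$ and $m_\mu(z)=-1/(z+(1+s^2)m_{\rm sc}(z))$ be the Stieltjes transforms of the semicircle law and of $\mu$. We use two known results. The first is the counting form of the bound $n^{-2/3+o(1)}\min(i,n-i)^{-1/3}$ on the distance from $y_i$ to the corresponding quantile of $\mu$.

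\begin{theorem}[Rigidity, {\cite[Theorem 1.1]{HMY}}]\label{th:rig}
For every $a>0$ and large $n$, with probability at least $1-n^{-1/2}$, we have $\max_i|y_i|\le2+n^{-2/3+a}$ and $|\#\{i:y_i\in I\}-(n-1)\mu(I)|\le n^a$ for all intervals $I$.
\end{theorem}

\begin{theorem}[Local law, {\cite[Theorem 4.2]{HY}}; see {\cite[Section 2.1]{HMY2}}]\label{th:loc}
For every $g\in(0,1)$ there is $b>0$ such that, for every $a>0$ and large $n$, the following holds with probability at least $1-n^{-1/2}$. All eigenvectors satisfy $\|u_i\|_\infty^2\le n^{-1+a}$. For vertices $u,v$ outside an exceptional set of size at most $n^{1/2}$, and for $|z|\le3$ with $\im z\ge n^{-1+g}$, the entry $(H-z)^{-1}_{uv}$ is within $n^{-b}$ of
\[
m_\mu(z)\ \text{ if }u=v,\qquad -s\,m_\mu(z)m_{\rm sc}(z)\ \text{ if }u\sim v,\qquad 0\ \text{ if }\operatorname{dist}(u,v)>\tfrac12\log_qn .
\]
\end{theorem}

\subsection{Optimal method}
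Let $U_j$ be the Chebyshev polynomials of the second kind, with $U_{-1}=U_{-2}=0$. The polynomials $F_j(y)=U_j(y/2)-s^2U_{j-2}(y/2)$ are orthogonal for $\mu$, with squared norm $1$ for $j=0$ and $1+s^2$ for $j\ge1$ \cite{Sod}. Their generating function is
\begin{equation}\label{eq:gen}
\Psi(y,z)=\sum_{j\ge0}F_j(y)z^j=\frac{1-s^2z^2}{1-yz+z^2}.
\end{equation}
Put $V_t(y)=U_t(y/2)+sU_{t-1}(y/2)$. The following lemma is not new. The minimizer is that of \cite{NRG}, and its value is the variance of a ball average on the tree, as in \cite{BBG}.

\begin{lemma}\label{le:tree}
We have $V_t(y_*)=s^tB_t$, $\int V_t^2d\mu=q^{-t}B_t$ and $\Lambda_t(\mu)=1/B_t$.
\end{lemma}
\begin{proof}
By \eqref{eq:gen}, $F_j(y_*)=(1+s^2)s^{-j}$ for $j\ge1$. The reproducing kernel at $y_*$ is therefore $\sum_{j\le t}s^{-j}F_j=s^{-t}V_t$. Its value at $y_*$ and its squared norm both equal $1+(1+s^2)\sum_{j=1}^tq^j=B_t$.
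\end{proof}

On a finite graph a few eigenvalues may leave $[-2,2]$. As is customary for Chebyshev iteration, we guard against this by dilating the interval. The recurrence $V_{t+1}=yV_t-V_{t-1}$ shows that the following method has residual polynomials $V_t(y/\beta)/V_t(y_*/\beta)$. Taking $\beta=1$ instead gives the method of \cite{NRG}.

\begin{algorithm}[H]
\caption{Optimal oblivious method for $n$-vertex regular graphs}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $x_0$, $k$, $\beta=1+n^{-3/5}$.
\State \textbf{Initialize:} $\delta_0=k/(k+\beta)$, \ $x_1=x_0-\delta_0\mathbf Lx_0$
\For{$t=1,2,\dots$}
\State $\delta_t=\big(1-\beta^2(k-1)k^{-2}\delta_{t-1}\big)^{-1}$
\State $x_{t+1}=x_t+(\delta_t-1)(x_t-x_{t-1})-\delta_t\mathbf Lx_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Expected errors}
Fix $\epsilon\in(0,1/2]$. The two theorems below hold for some $\gamma=\gamma(k,\epsilon)>0$ and all large $n$, with
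\[
\kappa=\frac{k-2}{2(k-1)},\qquad \eta_t=n^{-\gamma}\Big(1+\frac{t^2}n\Big).
\]
The proofs are in the supplementary material.

\subsubsection{Oblivious methods}
\begin{theorem}\label{th:obl}
\begin{enumerate}
\item[(a)] With probability at least $1-n^{-\gamma}$, Algorithm~\ref{alg} satisfies $\cE_t\le e^{\eta_t}/B_t$ for all $t\le n^{1-\epsilon}$.
\item[(b)] For every oblivious method and every $t\le n^{1-\epsilon}$, we have $\cE_t\ge e^{-\eta_t}/B_t$ with probability at least $1-n^{-\gamma}$.
\end{enumerate}
\end{theorem}
For fixed $t$ this recovers the main theorem of \cite{NRG}, with the exact constant. It also has a version averaged over graphs: conditionally on the event in (a), the least mean of $\cE_t$ among oblivious methods is $e^{O(\eta_t)}/B_t$. The dilation cannot be omitted.

\begin{proposition}\label{pr:fail}
There is $p_k>0$ such that, for large $n$ and with probability at least $p_k$, the method with $\beta=1$ has $\cE_t\ge\exp(2tn^{-1/3})/(3nB_t)$ for all $t$.
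\end{proposition}

\subsubsection{All first-order methods}
\begin{theorem}\label{th:all}
With probability at least $1-n^{-\gamma}$, for all $t\le n^{1-\epsilon}$,
\[
\frac1{B_t}\exp\Big(-\kappa\frac{t^2}n-\eta_t\Big)\le\Lambda_t(\nu_G)\le\frac1{B_t}\exp\Big(-\kappa\frac{t^2}n+\eta_t\Big).
\]
If $x_0$ has i.i.d.\ Gaussian entries, the same holds for $\Lambda_t(\nu_{G,x_0})$.
\end{theorem}
In particular, if $t/\sqrt n\to\alpha\in[0,\infty]$ and $t\le n^{1-\epsilon}$, the ratio of the optimal error to the error of Algorithm~\ref{alg} tends to $e^{-\kappa\alpha^2}$ in probability.

\subsection{Comparison with conjugate gradients}
Conjugate gradients minimizes $(x_t-x_*)^\top\mathbf L(x_t-x_*)$ over all first-order methods. By Theorem~\ref{th:rig}, the condition number of $L$ on $\mathbf 1^\perp$ is at most a constant $C_k$ with high probability. The relative squared error of conjugate gradients then lies between $\Lambda_t(\nu_{G,x_0})$ and $C_k\Lambda_t(\nu_{G,x_0})$. So, for Gaussian data, its global inner products gain at most a constant factor when $t=O(\sqrt n)$. They gain a factor $\exp((\kappa+o(1))t^2/n)$ when $\sqrt n\ll t\le n^{1-\epsilon}$. This agrees with the dependence on $n$ observed in \cite{NRG}.

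\section{Conclusions and Future Work}
On a finite random regular graph, the Kesten--McKay law predicts the optimal first-order error for $o(\sqrt n)$ rounds. Later, a method can gain by cancelling individual eigenvalues near the edges of the spectrum. Their positions fluctuate from graph to graph, so an oblivious method cannot obtain the leading term of this gain.

Two questions remain open. Theorem~\ref{th:obl} gives the oblivious optimum within a factor $1+o(1)$ only for $t\ll n^{(1+\gamma)/2}$, and our $\gamma$ is very small. Does $1/B_t$ remain the optimum up to $t=o(n^{2/3})$? And what is the optimal error when $t$ is proportional to $n$? The recent bulk universality theorems \cite{HHW,OAI} may help with the second question.

\newpage
\appendix
\noindent{\Large Supplementary Material}

\medskip
Throughout, $n$ is large. The positive constants $c,C$ and all implicit constants depend only on $k,d,\epsilon$. Take $b$ from Theorem~\ref{th:loc} with $g=\epsilon/8$, decrease it so that $b\le\epsilon/16$, and put
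\[
a=\frac b{1000},\qquad K=\lceil n^a\rceil,\qquad \omega=\frac{1+s^2}{1-s^2}=\frac k{k-2},\qquad \cA=\frac{kq}{(k-2)^2}.
\]
Then $\kappa=\omega/(2\cA)$ and $B_t=\omega q^t-2/(k-2)$. The density of $\mu$ is comparable to $\sqrt{4-y^2}$ and equals $\frac{\cA}{2\pi}\sqrt{4-y^2}\,(1+O(4-y^2))$. We write $\langle\cdot\rangle$ for the mean over $\theta\in[-\pi,\pi]$. Substituting $y=2\cos\theta$ gives
\begin{equation}\label{eq:circle}
\int f\,d\mu=\frac{1+s^2}2\big\langle f(2\cos\theta)|D(e^{i\theta})|^2\big\rangle,\qquad D(z)=\frac{1-z^2}{1-s^2z^2}.
\end{equation}

\section{Optimal polynomials for a discrete spectrum}
This section is deterministic. We allow more than $n$ points, because the oblivious lower bound will pool the spectra of several graphs.

\begin{definition}
A probability measure $\nu=\sum_{i=1}^N\nu_i\delta_{y_i}$, with $n-1\le N\le Kn$ and repeated points allowed, is \emph{admissible} if the following hold.
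\begin{enumerate}
\item[(A1)] All $|y_i|\le2+Kn^{-2/3}$, and $|\#\{i:y_i\in I\}-N\mu(I)|\le K^2$ for every interval $I$.
\item[(A2)] All $\nu_i\ge n^{-10}$, and $|\nu(I)-\mu(I)|\le\mu(I)/K+K^2/n$ for every interval $I$.
\item[(A3)] Some indices can be marked so that the marked points are pairwise at least $1/n$ apart and, for every $h\in[n^{-3/5},n^{-\epsilon/2}]$, at most $K^{-20}nh^{3/2}$ indices with $|y_i|\ge2-h$ are unmarked.
\end{enumerate}
\end{definition}

\begin{theorem}\label{th:det}
If $\nu$ is admissible and $t\le n^{1-\epsilon}$, then
\[
\big|\log(B_t\Lambda_t(\nu))+\kappa t^2/N\big|\le K^{-1/2}(1+t^2/n).
\]
\end{theorem}

The case $t\le\log^2n$ is immediate. Let $\deg P\le t$. On $|y|\le2+Kn^{-2/3}$ we have $|F_j|\le C(j+1)$ for $j\le t$, and so $P^2\le C(t+1)^3\int P^2d\mu$. The total variation of $P^2$ there is thus at most $C(t+1)^4\int P^2d\mu$. By (A2), the distribution functions of $\nu$ and $\mu$ differ by at most $2/K$. Integration by parts gives $\int P^2d\nu=(1+O(K^{-1}\log^8n))\int P^2d\mu$, and Lemma~\ref{le:tree} applies. Sections~\ref{sec:up} and~\ref{sec:low} treat $t>\log^2n$, where $B_t=(1+O(1/K))\omega q^t$.

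\subsection{Sampling away from the edges}
For any $t\le n^{1-\epsilon}$, set
\[
T=\max(t+1,\lceil n^{2/5}\rceil),\qquad \vartheta=K^3\sqrt{T/n},\qquad \cI=[-2\cos\vartheta,2\cos\vartheta].
\]
Note that $n^{-3/5}\le\vartheta^2\le n^{-\epsilon/2}$ and $T\vartheta\ge n^{1/10}$. Let $\nu^\beta$ be the image of $\nu$ under $y\mapsto y/\beta$. The next lemma is an inequality of Marcinkiewicz--Zygmund type.

\begin{lemma}\label{le:mz}
If $\nu$ is admissible, $|\beta-1|\le T/n$ and $\deg Q\le K^2T$, then
\[
\Big|\int_\cI Q^2d\nu^\beta-\int_\cI Q^2d\mu\Big|\le\frac CK\int Q^2d\mu .
\]
\end{lemma}
\begin{proof}
Cut $[\vartheta,\pi-\vartheta]$ into equal arcs of length $\Delta\asymp1/(K^3T)$. The image $I$ of an arc under $2\cos\theta$ has $\mu(I)\ge c\vartheta^2\Delta\ge cK^3/n$. Since $|\beta-1|\le K^{-6}\vartheta^2$, we have $\mu(\beta I)=(1+O(1/K))\mu(I)$. By (A2), $\nu^\beta(I)=(1+O(1/K))\mu(I)$.

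Put $f(\theta)=Q(2\cos\theta)\sin\theta$. On the arc, $\sin^2\theta$ is constant up to a factor $1+O(1/K)$, and $\mu(I)\asymp\Delta\sin^2\theta$. The two integrals over $I$ therefore differ by at most $C\Delta\int|ff'|+CK^{-1}\int f^2$, with integrals over the arc. Now sum over the arcs. On $[0,\pi]$ we have $\|f'\|_2\le(K^2T+1)\|f\|_2$ and $\|f\|_2^2\asymp\int Q^2d\mu$, which gives the claim.
\end{proof}

\subsection{Upper bound}\label{sec:up}
We argue by duality and remove the extreme eigenvalues with a Blaschke product, as in Szeg\H{o} theory with mass points \cite{PY}.

We may assume $\Lambda_t(\nu)>0$. Put $S=1/\Lambda_t(\nu)$. The test polynomial $(y/y_*)^t$ shows that $S\ge K^2$. By the Riesz representation theorem, there is a real function $\varphi$ with $\int\varphi^2d\nu=S$ and $\int P\varphi\,d\nu=P(y_*)$ whenever $\deg P\le t$. Let
\[
h=\frac t{\cA N},\qquad \beta=1-\frac h2,\qquad \Xi(z)=\int\Psi(y/\beta,z)\varphi(y)\,d\nu(y).
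\]
By \eqref{eq:gen}, $\Xi(z)-\Psi(y_*/\beta,z)=O(z^{t+1})$ at $z=0$. Define $\zeta\in(0,1)$ by $\zeta+1/\zeta=y_*/\beta$. For $|y_i|>2\beta$, define $z_i\in(-1,1)$ by $z_i+1/z_i=y_i/\beta$. Then
\[
\Phi(z)=z^{-t-1}\,\Pi(z)\,\frac{\zeta-z}{1-\zeta z}\,\big(\Xi(z)-\Psi(y_*/\beta,z)\big),\qquad \Pi(z)=\prod_{|y_i|>2\beta}\frac{z-z_i}{1-z_iz},
\]
is analytic in the open unit disc, and
\begin{equation}\label{eq:val}
|\Phi(\zeta)|=\zeta^{-t}|\Pi(\zeta)|\frac{1-s^2\zeta^2}{(1-\zeta^2)^2}.
\end{equation}

\paragraph{Step 1: bounds on a circle.} Let $z=re^{i\theta}$ with $r=1-1/(KT)$. There $|\Phi|\le(1+C/K)(|\Xi|+C)$. Split $\Xi=\Xi_1+\Xi_2$, where $\Xi_1$ is the contribution of $y/\beta\in\cI$.

Write $\Xi_1=\sum_jc_jz^j$ and $Q=\sum_{j\le K^2T}c_jF_j$. By Cauchy--Schwarz and Lemma~\ref{le:mz},
\[
\sum_{j\le K^2T}c_j^2=\int_{y/\beta\in\cI}Q(y/\beta)\varphi\,d\nu\le\Big(S(1+C/K)(1+s^2)\sum_{j\le K^2T}c_j^2\Big)^{1/2}.
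\]
Since $|c_j|\le2(j+1)\sqrt S$, we also have $\sum_{j>K^2T}c_j^2r^{2j}\le C(KT)^3e^{-K}S$. Hence $\langle|\Xi_1|^2\rangle\le(1+C/K)S'$, where $S'=(1+s^2)S$.

Let $\mathcal M=\{\theta:|\sin\theta|\ge K\vartheta\}$. For $\theta\in\mathcal M$ and real $y\notin\cI$,
\[
|1-yz+z^2|\ge r\big(|y|-(r+r^{-1})|\cos\theta|\big)\ge c\sin^2\theta .
\]
By (A2), $\nu^\beta(\mathbb R\setminus\cI)\le C\vartheta^3$. Therefore $|\Xi_2|^2\le CS\vartheta^3/\sin^4\theta$ on $\mathcal M$, and $\langle1_{\mathcal M}|\Xi_2|^2\rangle\le CS/K^3$. Altogether,
\begin{equation}\label{eq:L2}
\langle1_{\mathcal M}|\Phi|^2\rangle\le(1+C/K)S'.
\end{equation}
Outside $\mathcal M$ we use $|1-yz+z^2|\ge(1-r^2)|\sin\theta|$, valid for all real $y$. It gives $|\Phi|\le C\sqrt S\,KT/|\sin\theta|$.

\paragraph{Step 2: subharmonicity.} Let $p$ be the Poisson kernel at $\zeta/r$. It is bounded above and below, $\langle p\rangle=1$, and $\langle p\log p\rangle=-\log(1-\zeta^2/r^2)$. Using $\log x\le x-1$ on $\mathcal M$, the crude bound outside $\mathcal M$, and \eqref{eq:L2}, we get
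\[
\log\frac{(1-\zeta^2/r^2)|\Phi(\zeta)|^2}{S'}\le\Big\langle p\log\frac{|\Phi|^2}{S'p}\Big\rangle
\le\Big\langle1_{\mathcal M}\Big(\frac{|\Phi|^2}{S'}-p\Big)\Big\rangle+CK\vartheta\log n\le\frac CK .
\]
As $\zeta=s+O(h)$, equation \eqref{eq:val} yields
\begin{equation}\label{eq:S}
S\ge(1-C/K)\,\omega\,\zeta^{-2t}\,\Pi(\zeta)^2.
\end{equation}

\paragraph{Step 3: evaluation.} Differentiating the definition of $\zeta$ gives $-2\log\zeta=\log q+\omega h+O(h^2)$. For $\pm y_i>2\beta$ we have $|y_i|-2\beta\le CT/n$, and hence
\[
-\log\Big|\frac{\zeta-z_i}{1-z_i\zeta}\Big|=\frac{1\pm s}{1\mp s}\sqrt{|y_i|-2\beta}\,\big(1+O(\sqrt{T/n})\big).
\]
By (A1) and integration by parts, the sum of $\sqrt{|y_i|-2\beta}$ over either edge is
\[
(1+O(h))\frac{\cA N}\pi\int_0^h\sqrt{x(h-x)}\,dx+O(K^2\sqrt{T/n})=(1+O(h))\frac{\cA Nh^2}8+O(1/K).
\]
The two edge coefficients add up to $2\omega$. So \eqref{eq:S} gives
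\[
\log\frac S{\omega q^t}\ge\omega th-\frac{\omega\cA Nh^2}2-\frac CK\Big(1+\frac{t^2}n\Big)=\frac{\kappa t^2}N-\frac CK\Big(1+\frac{t^2}n\Big).
\]
This is the upper bound on $\Lambda_t(\nu)$ in Theorem~\ref{th:det}.

\subsection{Lower bound}\label{sec:low}
Let $\deg P\le t$ and $\int P^2d\nu\le1$. We must bound $P(y_*)^2$. We interpolate at nodes that follow a constrained equilibrium measure, an idea from \cite{Rak,BK}, and then use an outer function as in \cite{Sz}.

\paragraph{Step 1: choice of nodes.} Put $M=(1-1/K)\cA N$ and $\rho(v)=2\sqrt{1-v/M}$. Let $\sigma$ be the integral over $v\in[0,T]$ of the arcsine laws on $[-\rho(v),\rho(v)]$. It has mass $T$ and density
\[
\frac M{2\pi}\Big(\sqrt{4-y^2}-\sqrt{(\rho(T)^2-y^2)_+}\Big)\le\min\Big(\frac M{2\pi}\sqrt{4-y^2},\ \frac{2T}{\pi\sqrt{4-y^2}}\Big).
\]
Consequently $N\mu\ge(1+\frac1{2K})\sigma$ on $[-2,2]\setminus\cI$, and $N\mu\ge cK^6\sigma$ on $\cI$.

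Extend the marked points to a maximal $1/n$-separated subset $\cY$ of $\{y_i\}$. By (A1), an interval of length $2/n$ contains at most $2K^2$ of the $y_i$. For an interval $I\subset\cI$, maximality gives
\[
|\cY\cap I|\ge\frac{N\mu(I)-K^2}{2K^2}-2\ge2\sigma(I)-3 .
\]
For an interval $I\subset[-2,2]\setminus\cI$, conditions (A1) and (A3) give $|\cY\cap I|\ge N\mu(I)-K^2-K^{-20}n\vartheta^3$. Since $n\vartheta^3=K^6T\vartheta$, every interval $I\subset[-2,2]$ satisfies
\[
|\cY\cap I|\ge\Big(1+\frac1{2K}\Big)\sigma(I)-5K^{-14}T\vartheta .
\]
This is at least $\sigma(I)$ when $\sigma(I)\ge m:=\lceil K^{-12}T\vartheta\rceil$. Partition $[-2,2]$ into intervals whose $\sigma$-masses are integers in $[m,2m]$, and choose that many points of $\cY$ in each. We obtain $1/n$-separated nodes $\xi_1,\dots,\xi_T$ whose counting function is within $2m$ of the distribution function of $\sigma$.

\paragraph{Step 2: a pointwise bound.} The classical formula for the potential of the arcsine law gives
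\[
\int\log|y-x|\,d\sigma(x)=\int_0^T\log\frac{\rho(v)}2\,dv+W(y),\qquad W(y)=\int_0^T\operatorname{arccosh}\max\Big(1,\frac{|y|}{\rho(v)}\Big)dv .
\]
On $[-2,2]$ we have $0\le W\le CK^{-3}T\vartheta$, and $W=0$ on $\cI$. Since $\langle\log|2\cos\theta-x|\rangle=0$ for $|x|\le2$,
\begin{equation}\label{eq:W}
\langle W(2\cos\theta)\rangle=-\frac12\int_0^T\log(1-v/M)\,dv=(1+O(1/K))\frac{T^2}{4\cA N}.
\end{equation}
For $|y|\le2$, let $l_y(x)=\log\max(|y-x|,1/n)$. Its total variation on $[-2,2]$ is $O(\log n)$. The density of $\sigma$ is $O(Kn)$, so the truncation changes the potential by $O(K)$. Thus
\[
\sum_jl_y(\xi_j)=\int\log|y-x|\,d\sigma(x)+O(m\log n).
\]
By separation of the nodes,
\[
\log\prod_{j\ne i}\frac{|y-\xi_j|}{|\xi_i-\xi_j|}\le\log n+\sum_jl_y(\xi_j)-\sum_jl_{\xi_i}(\xi_j)\le W(y)+Cm\log n .
\]
By (A2), $|P(\xi_i)|\le n^5$. As $\deg P<T$, Lagrange interpolation gives a constant $C_1$ such that
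\begin{equation}\label{eq:pt}
|P(y)|\le\exp(W(y)+C_1m\log n)\le\exp(CK^{-3}T\vartheta),\qquad |y|\le2 .
\end{equation}

\paragraph{Step 3: the norm away from the edges.} Evaluate the degree-$T$ Chebyshev polynomial of the first kind at $\cos(\theta/2)/\cos(\vartheta/2)$ and square it. The result is an even nonnegative trigonometric polynomial of degree $T$. It is at most $1$ for $\vartheta\le|\theta|\le\pi$, and at least $\frac14e^{cT\vartheta}$ for $|\theta|\le\vartheta/2$. Normalize it to have mass one and convolve it with the indicator of $\{\operatorname{dist}(\theta,\pi\mathbb Z)\ge2\vartheta\}$. This gives a polynomial $\chi$ in $y=2\cos\theta$ of degree at most $T$, with $0\le\chi\le1$ on $[-2,2]$ and
\[
\chi\le e^{-cT\vartheta}\ \text{ on }[-2,2]\setminus\cI,\qquad \chi\ge1-e^{-cT\vartheta}\ \text{ for }\theta\notin E:=\{\operatorname{dist}(\theta,\pi\mathbb Z)<3\vartheta\}.
\]
By \eqref{eq:pt}, $Q=\chi P$ satisfies $Q^2\le1/K$ on $[-2,2]\setminus\cI$. Lemma~\ref{le:mz} with $\beta=1$ gives $\int Q^2d\mu\le1+1/K+CK^{-1}\int Q^2d\mu$. By \eqref{eq:circle},
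\begin{equation}\label{eq:bulk}
\big\langle1_{E^c}P(2\cos\theta)^2|D|^2\big\rangle\le(1+C/K)\frac2{1+s^2}.
\end{equation}

\paragraph{Step 4: evaluation at $y_*$.} Let $\Omega$ be the outer function in the unit disc with $\Omega(0)>0$ and
\[
\log|\Omega(e^{i\theta})|=-W(2\cos\theta)-C_1m\log n\cdot1_E(\theta).
\]
It is positive on $(-1,1)$ and $|\Omega|\le1$. By \eqref{eq:pt}, $|P\Omega|\le1$ on $E$. Put $\Theta(z)=z^{t+1}D(z)\Omega(z)/(z-s)$. Since $z^tP(z+1/z)$ is a polynomial and $D(s)=1/(1+s^2)$, Cauchy's formula gives
\begin{equation}\label{eq:cauchy}
\frac{s^tP(y_*)\Omega(s)}{1+s^2}=\big\langle P(2\cos\theta)\re\Theta(e^{i\theta})\big\rangle .
\end{equation}
On the unit circle,
\[
\frac{\Theta^2}{|D|^2}=-\frac{z^{2t+2}\Omega^2\,(z+s)}{(z-s)(1-s^2z^2)} .
\]
By the residue theorem its mean is $-2s^{2t+2}\Omega(s)^2/(1-s^4)$, which is negative. As $2(\re\Theta)^2=|\Theta|^2+\re(\Theta^2)$, it follows that
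\[
\big\langle(\re\Theta)^2/|D|^2\big\rangle\le\tfrac12\big\langle|z-s|^{-2}\big\rangle=\frac1{2(1-s^2)} .
\]
The set $E$ contributes $O(\vartheta)$ to \eqref{eq:cauchy}. On $E^c$ we apply Cauchy--Schwarz and \eqref{eq:bulk}. This yields
\[
P(y_*)^2\le(1+C/K)\,\omega q^t\,\Omega(s)^{-2}.
\]
Finally, $|\Omega|$ is invariant under $\theta\mapsto\theta+\pi$. For $\theta\in E$, the values of the Poisson kernel of $s$ at $\theta$ and $\theta+\pi$ have average $\omega+O(\vartheta)$. By \eqref{eq:W} and $m\vartheta\le2K^{-6}T^2/n$,
\[
-2\log\Omega(s)\le(1+C/K)\frac{\omega T^2}{2\cA N}+Cm\vartheta\log n\le\frac{\kappa t^2}N+\frac CK\Big(1+\frac{t^2}n\Big).
\]
This completes the proof of Theorem~\ref{th:det}. \qed

\section{Separation of eigenvalues near the edges}
Rigidity alone would allow large multiplicities, which would speed up the optimal method. Edge universality \cite{HMY} and bulk universality \cite{HHW,OAI} do not cover the intermediate window in (A3). We therefore verify (A3) directly. Measure-preserving switchings, and expansion around the Green function of the tree, are standard tools from \cite{HY,HMY}.

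\begin{proposition}\label{pr:sep}
Take $K$ independent copies of $G$. With probability at least $1-K^{-2}$, the average of the measures $\nu_G$ over any nonempty subfamily is admissible.
\end{proposition}

Conditions (A1) and (A2) follow from Theorem~\ref{th:rig}. Condition (A3) passes to subfamilies, so it suffices to prove it for all $K$ graphs together. We first state an anti-concentration lemma. Symmetric matrices carry the Frobenius inner product, and $\ell=\lfloor n^{b/4}\rfloor$.

\begin{lemma}\label{le:gap}
Consider at most $K$ independent symmetric matrices whose sizes add up to at most $2K^2$. Suppose each has the form $Y+X_1+\dots+X_\ell$, where $Y$ is deterministic and the $X_j$ are i.i.d., with
\[
\|X_j\|_F\le CK^3/n,\qquad \operatorname{Var}\tr(BX_j)\ge c\|B\|_F^2/n^2\quad\text{for all symmetric }B .
\]
Then, with probability at least $1-K^{-30}$, all their eigenvalues, pooled with multiplicity, are pairwise at least $3/n$ apart.
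\end{lemma}
\begin{proof}
Zhai's theorem \cite{Zh} states that a sum of $\ell$ i.i.d.\ centered vectors in $\mathbb R^p$, each of norm at most $R$, is within $\mathcal W_2$-distance $5\sqrt p\,R(1+\log\ell)$ of the centered Gaussian with the same covariance. So each matrix can be coupled, independently of the others, with a Gaussian matrix of the same mean and covariance, at $L^2$-distance at most $CK^5(\log n)/n$. Let $\delta=\ell^{1/4}/n$. Except with probability $CK^{11}\ell^{-1/2}\log^2n$, all coupling errors are at most $\delta/4$.

Each Gaussian matrix, say of size $r$, has the law of $Y'+\varsigma Z$. Here $\varsigma=c\sqrt\ell/n$, and $Z$ is a standard Gaussian symmetric matrix independent of $Y'$. Condition on the matrices $Y'$.

Within one matrix we use the interlacing argument of \cite{NTV}. Suppose two consecutive eigenvalues are within $\delta$. A unit eigenvector of the first has a coordinate $i$ of modulus at least $r^{-1/2}$. The minor without row and column $i$ has an eigenvalue between the two, with an eigenvector $\phi$ from a fixed orthonormal eigenbasis of the minor. Pairing the eigenvalue equation with $\phi$ shows that the off-diagonal part of column $i$ has inner product at most $\sqrt r\delta$ with $\phi$, in modulus. Given the minor, this inner product is Gaussian with variance $\varsigma^2/2$. A union bound over $i$ and $\phi$ gives probability at most $Cr^{5/2}\delta/\varsigma$.

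For different matrices, note that the trace of $Z$ is independent of its traceless part. It shifts every eigenvalue by a Gaussian of variance $\varsigma^2/r$. Two given eigenvalues of different matrices are thus within $\delta$ with probability at most $C\sqrt r\delta/\varsigma$.

In total, all Gaussian gaps exceed $\delta$ except with probability $CK^5\ell^{-1/4}$. Weyl's inequality finishes the proof, since $\ell^{1/4}\ge K^{60}$ and $\delta/2\ge3/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sep}]
\emph{Step 1: switching.} In each graph, sample $2\ell$ independent uniform oriented edges $(u_j,v_j),(u_j',v_j')$, $1\le j\le\ell$. If their $4\ell$ endpoints are distinct and span no other edge, replace these edges by $(u_j,v_j'),(u_j',v_j)$. Otherwise do nothing. This is an involution on pairs consisting of a graph and a list of edges, and such pairs are uniformly distributed. So the new graphs are again independent and uniform, and it suffices to prove (A3) for them.

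Condition on old graphs that satisfy Theorems~\ref{th:rig} and~\ref{th:loc}. Call the sample \emph{generic} if, in every graph, no endpoint is exceptional and the sampled edges are at mutual distance greater than $\frac12\log_qn$. This fails with probability $O(K\ell^2n^{-1/2})$. For a generic sample all switchings are performed.

\emph{Step 2: clusters.} Let $w=n^{-1+\epsilon/8}$. Cut the pooled old spectrum into \emph{clusters} at every gap larger than $w$, and keep the clusters that meet $\{|y|\ge2-n^{-\epsilon/2}\}$. An interval of length $3K^2w$ that meets this set has $N\mu$-mass at most $CK^3n^{-\epsilon/8}\le1$. By (A1), each kept cluster has at most $2K^2$ points and diameter at most $2K^2w$.

Fix such a cluster, near $2\tau$ with $\tau=\pm1$, and one graph that contributes to it. Let the columns of $U$ be the orthonormal eigenvectors of this graph that belong to the cluster, so $HU=UY$ with $Y$ diagonal. For real $y$ within $w/2$ of the cluster, let $\mathsf R$ be the inverse of $H-y$ on the orthogonal complement of these columns, extended by zero. Put $z=y+iw$. Every eigenvalue $y'$ of $H$ outside the cluster satisfies
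\[
\Big|\frac1{y'-y}-\frac1{y'-z}\Big|\le\sqrt5\,\im\frac1{y'-z}.
\]
Also $m_{\rm sc}(z)=-\tau+O(n^{-\epsilon/4})$ and $m_\mu(z)=-\tau/(1-s^2)+O(n^{-\epsilon/4})$. For non-exceptional vertices $u,v$, Cauchy--Schwarz and Theorem~\ref{th:loc} now give
\[
|\mathsf R_{uv}-(H-z)^{-1}_{uv}|\le\sqrt5\big(\im(H-z)^{-1}_{uu}\,\im(H-z)^{-1}_{vv}\big)^{1/2}+\frac{2K^3}{nw}\le Cn^{-b}.
\]

\emph{Step 3: an effective matrix.} Suppose the sample is generic. Let $S$ be the set of its endpoints in our graph, and let $J,J'$ be the adjacency matrices of the old and new matchings on $S$. The new matrix is $H'=H+\Delta$, where $\Delta=s(J'-J)$. By Step 2 and Theorem~\ref{th:loc},
\[
\|\mathsf R_{SS}-(sJ-\tau)^{-1}\|\le C\ell n^{-b}.
\]
The matrix $I+\Delta(sJ-\tau)^{-1}=(sJ'-\tau)(sJ-\tau)^{-1}$ has a bounded inverse. Hence $\Gamma=(I+\Delta\mathsf R_{SS})^{-1}\Delta$ exists and is within $C\ell n^{-b}$ of
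\[
\Gamma_0=(sJ-\tau)(sJ'-\tau)^{-1}\Delta=\sum_{j=1}^\ell\sum_\pm\alpha_\pm\psi_j^\pm(\psi_j^\pm)^\top,
\]
where
\[
\alpha_\pm=\mp2s\frac{\tau\mp s}{\tau\pm s},\qquad \psi_j^\pm=\tfrac12\big((e_{u_j}\pm e_{v_j})-(e_{u_j'}\pm e_{v_j'})\big).
\]
Indeed, $J\psi_j^\pm=\pm\psi_j^\pm=-J'\psi_j^\pm$, and $J=J'$ on the orthogonal complement of these vectors. For every sample, generic or not, define
\[
X_j=\sum_\pm\alpha_\pm(U^\top\psi_j^\pm)(U^\top\psi_j^\pm)^\top,\qquad \mathsf M=Y+\sum_jX_j .
\]
The $X_j$ are i.i.d., and $\|X_j\|_F\le CK^3/n$ by the eigenvector bound. Thus every eigenvalue $y$ of $\mathsf M$ is within $w/4$ of the cluster.

For a generic sample, let $\phi$ be a unit eigenvector of $\mathsf M$ with eigenvalue $y$. Let $U_S$ consist of the rows of $U$ indexed by $S$. Put $f=-\Gamma U_S\phi$, extended by zero, and $x=U\phi+\mathsf Rf$. Then $\|x\|\ge1$ and $\Delta x=-f$. Since $(H-y)\mathsf R=I-UU^\top$,
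\[
(H'-y)x=U\big(Y-y+U_S^\top\Gamma U_S\big)\phi=UU_S^\top(\Gamma-\Gamma_0)U_S\phi .
\]
The norm of this vector is at most $C\ell^2K^3n^{-1-b}\le1/n$. So \emph{every eigenvalue of $\mathsf M$ is within $1/n$ of an eigenvalue of $H'$}.

\emph{Step 4: variance.} For a uniform oriented edge $(u,v)$, let $\xi_\pm=U^\top(e_u\pm e_v)$. Let $\xi_\pm'$ be the same vectors for an independent edge. They are centered because $U^\top\mathbf 1=0$, and
\[
\Sigma=\E\,\xi_+\xi_+^\top=\frac2n(I+Y/y_*)\succeq\frac cnI .
\]
For symmetric $B$, the variable $\tr(BX_1)$ is a sum of functions of a single edge and the two terms $-\frac12\alpha_\pm\xi_\pm^\top B\xi_\pm'$. The term with sign $+$ is uncorrelated with the single-edge functions, by centering. It is uncorrelated with the term with sign $-$, as one sees by reversing an edge. Therefore
\[
\operatorname{Var}\tr(BX_1)\ge\tfrac14\alpha_+^2\tr(B\Sigma B\Sigma)\ge c\|B\|_F^2/n^2 .
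\]

\emph{Step 5: marking.} Call a cluster \emph{good} if the matrices $\mathsf M$ of the contributing graphs satisfy the conclusion of Lemma~\ref{le:gap}. Each kept cluster is good with probability at least $1-K^{-30}$. For a generic sample, a good cluster of $r$ points yields $r$ new eigenvalues that are pairwise at least $1/n$ apart and within $w/3$ of the cluster. Mark them. Marks from different clusters are at least $w/3$ apart.

Consider the $O(\log n)$ values $h=2^{-j}n^{-\epsilon/2}\ge n^{-3/5}$, $j\ge0$. The clusters that meet $\{|y|\ge2-h\}$ contain at most $CKnh^{3/2}$ points. By Markov's inequality, with probability $1-O(K^{-7}\log n)$, at most $K^{-22}nh^{3/2}$ of these points lie in clusters that are not good, for all such $h$ at once.

A good cluster that meets $\{|y|\ge2-h+3K^2w\}$ has all its marks in $\{|y|\ge2-h\}$. The new graphs satisfy (A1) except with unconditional probability $Kn^{-1/2}$. Comparing the old and new counts through (A1), we find at most
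\[
5K^2+K^{-22}nh^{3/2}\le K^{-21}nh^{3/2}
\]
unmarked new eigenvalues with $|y|\ge2-h$. Monotonicity in $h$ gives (A3). The failure probabilities add up to less than $K^{-2}$.
\end{proof}

\section{Convergence rates}
We prove both theorems with $\gamma=a/3$.

\subsection{Convergence rate of the best first-order method}
\begin{proof}[Proof of Theorem~\ref{th:all}]
By Proposition~\ref{pr:sep}, $\nu_G$ is admissible with probability at least $1-K^{-2}$. Apply Theorem~\ref{th:det} with $N=n-1$.

For Gaussian $x_0$ it remains to check (A2). Given $G$, the weights of $\nu_{G,x_0}$ are $\chi_i/\sum_j\chi_j$, where the $\chi_i$ are independent chi-squared variables with $d$ degrees of freedom. With probability $1-O(1/n)$, all $\chi_i\ge n^{-8}$ and, by Bernstein's inequality, every sum of $r$ consecutive $\chi_i$ equals
\[
rd+O(\sqrt{r\log n}+\log n)=rd+O(rK^{-3/2}+K^{3/2}\log n).
\]
Together with Theorem~\ref{th:rig}, this gives (A2).
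\end{proof}

\subsection{Convergence rate of oblivious methods}
\begin{proof}[Proof of Theorem~\ref{th:obl}]
(a) Suppose $\nu=\nu_G$ is admissible, and let $\beta=1+n^{-3/5}$. By (A1), every atom of $\nu^\beta$ satisfies $2-|y|\ge n^{-3/5}$. By (A2), $\nu^\beta\{2-|y|\le x\}\le Cx^{3/2}$ for $x\ge n^{-3/5}$. Since $V_t(y)^2\le8/(2-|y|)$ on $(-2,2)$, a dyadic sum gives $\int_{\mathbb R\setminus\cI}V_t^2d\nu^\beta\le C\vartheta$. By Lemmas~\ref{le:tree} and~\ref{le:mz}, and because $q^{-t}B_t\ge1$,
\[
\int V_t^2\,d\nu^\beta\le(1+C/K)\,q^{-t}B_t .
\]
The zeros of $V_t$ lie in $[-2,2]$, since it is an orthogonal polynomial of $(y_*-y)d\mu$. Hence $V_t(y_*/\beta)\ge V_t(y_*)\exp(-Ctn^{-3/5})$. It follows that $B_t\cE_t\le(1+C/K)\exp(Ctn^{-3/5})$. Finally, $tn^{-3/5}\le n^{-1/10}(1+t^2/n)$.

(b) Let $P$ be the residual polynomial, which does not depend on $G$. Call a graph \emph{fast} if
\[
B_t\int P^2d\nu_G<\exp\big(-2K^{-1/2}(1+t^2/n)\big),
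\]
and let $p$ be the probability that $G$ is fast. Take $K$ independent graphs and put $j=\lceil\sqrt K\rceil$. On the event of Proposition~\ref{pr:sep}, the average $\nu$ of any $j$ of their spectral measures is admissible with $N=j(n-1)$. Since $\kappa/N\le K^{-1/2}/n$, Theorem~\ref{th:det} gives
\[
B_t\int P^2d\nu\ge\exp\big(-2K^{-1/2}(1+t^2/n)\big).
\]
So fewer than $j$ of the graphs are fast. Taking expectations gives $Kp\le j+K^{-1}$, and hence $p\le2K^{-1/2}\le n^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:fail}]
By \cite[Theorem 1.2]{HMY}, $(\cA n)^{2/3}(y_1-2)$ converges in law to the Tracy--Widom distribution, whose support is $\mathbb R$. So $y_1\ge2\cosh(n^{-1/3})$ with probability bounded away from zero. On this event, $V_t(y_1)\ge U_t(\cosh n^{-1/3})\ge\exp(tn^{-1/3})$. Also $V_t(y_*)^2=q^{-t}B_t^2\le3B_t$. The contribution of $y_1$ alone to $\cE_t$ gives the claim.
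\end{proof}

\end{document}
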